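# The Effective Dimension of Orthogonal Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledent, Alves and Kloft proved generalization bounds for orthogonal inductive matrix completion (OMIC) with community side information, under worst-case sampling and under uniform marginals. We prove a bound that holds for all side information and adapts to every sampling distribution. It is governed by an effective dimension, which determines the squared localized Gaussian width of each component up to universal constants and an additive term equal to the number of features. The bound contains both earlier theorems and removes the logarithmic factors from the best known bounds for inductive matrix completion. For the square loss, it improves the distribution-free rate from $N^{-1/2}$ to the minimax rate $N^{-2/3}$. In a Gaussian model we also prove lower bounds for each individual choice of side information and sampling distribution.

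## I. Introduction and related work

In matrix completion, a learner sees some entries of a matrix and must predict the others. The entries may be ratings of films, links between people, or interactions between compounds. Such data usually have two features. (1) *Side information*: rows and columns come with attributes or belong to communities. (2) *Uneven sampling*: some parts of the matrix are seen much more often than others.

OMIC, introduced by Ledent, Alves and Kloft [1], exploits the first feature through a sum of terms $X^{(k)}M^{(k,l)}(Y^{(l)})^\top$, each controlled by a nuclear norm. Its main generalization bound [1, Theorem E.1 and Corollary III.1] concerns community side information. A $d\times d$ component of rank $r$ costs $O(d^{3/2}\sqrt r/\epsilon^2)$ samples for excess risk $\epsilon$. Under uniform marginals the cost drops to $O(rd\log d/\epsilon^2)$.

These results leave open what a *given* distribution costs with *given* side information. We answer this by viewing the nuclear norm ball as a union of kernel balls. Up to an additive $O(d)$, the complexity of the union is of the same order as that of its most complex member. Our contributions are the following.

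1. We define an effective dimension $\mathfrak d$ and prove a two-sided estimate of the localized Gaussian width in terms of it (Theorem II.1).
2. We bound the excess risk of the estimator of [1] for all auxiliary matrices and all distributions, for Lipschitz losses and for the square loss (Theorems III.1 and III.2).
3. We deduce the explicit improvements in the table below, and polynomial gains under power-law sampling (Corollaries III.3–III.5).
4. We prove lower bounds for every instance (Theorem III.6) and in the worst case (Proposition III.7).

| Samples per component | [1] (communities) | [7] (general features) | This paper (general features) |
|---|---|---|---|
| Given distribution | – | – | $O((\mathfrak d+d)/\epsilon^2)$ |
| Worst case, Lipschitz loss | $O(d^{3/2}\sqrt r/\epsilon^2)$ | $\widetilde O(d^{3/2}\sqrt r/\epsilon^2)$ | $O(d^{3/2}\sqrt r/\epsilon^2)$ |
| Worst case, square loss | $O(d^{3/2}\sqrt r/\epsilon^2)$ | $\widetilde O(d^{3/2}\sqrt r/\epsilon^2)$ | $O(d^{3/2}\sqrt r/\epsilon^{3/2})$ |
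| Uniform marginals | $O(rd\log d/\epsilon^2)$ | $\widetilde O(rd/\epsilon^2)$ | $O(rd/\epsilon^2)$ |
| Worst case, modified norm | – | $\widetilde O(rd/\epsilon^2)$ | $O(rd/\epsilon^2)$ |

### A. Related work

Without side information, the $n^{3/2}$ bound is due to Shamir and Shalev-Shwartz [2]. Uniform marginals and weighted nuclear norms are studied in [3], [4], and the max norm in [5]. For inductive matrix completion, the $rd^2$ bound of [6] was improved by Ledent, Alves, Lei and Kloft [7], the work closest to ours. A recent survey of these rates appears in [8, Remark 1]. The papers [8]–[10] give error bounds under specific sampling models. Liu and Weng [11] remove logarithmic factors for matrix completion without side information.

Our main external tool is the small-ball theorem of Akbas and Sra [12], from their work on the Matrix Spencer conjecture. We also use the following ideas.

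- The kernel view of the nuclear norm appears in [13], and the effective dimension of a single kernel in [14]. Pairs of row and column weights are classical in noncommutative Khintchine theory [15].
- Lemma A.2 optimizes the splitting into frequent and rare parts used in [2], [7].
- Lemma B.1 uses the PAC-Bayesian method for random quadratic forms [16], and Theorem III.2 uses offset complexities [17].
- Lemma C.1 uses Maurey's sampling method to find a hard subproblem, in the spirit of [18].

## II. Description of the model and its effective dimension

We observe $N$ i.i.d. pairs $(e_\alpha,z_\alpha)$, where $e_\alpha$ is an entry of an $m\times n$ matrix and $z_\alpha$ is a label. The sampling distribution $\mathcal D$ gives probability $p_e$ to $e=(i,j)$, and $\|f\|_{\mathcal D}^2=\sum_ep_ef_e^2$. The risk is $\mathcal R(f)=\mathbb E\,\ell(f_e,z)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The symbols $\lesssim,\gtrsim$ hide universal constants only.

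### A. Orthogonal inductive matrix completion

Fix auxiliary matrices $X^{(k)}\in\mathbb R^{m\times a_k}$ and $Y^{(l)}\in\mathbb R^{n\times b_l}$ of full column rank, for $k\le K$ and $l\le L$. Put $d_{k,l}=a_k+b_l$. For positive $\mathcal M_{k,l}$ and $C_{k,l}$, define

$$\mathcal B_{k,l}=\{X^{(k)}M(Y^{(l)})^\top:\|M\|_*\le\mathcal M_{k,l}\},\qquad \mathcal F_{k,l}=\{f\in\mathcal B_{k,l}:\|f\|_\infty\le C_{k,l}\}.$$

Let $\mathcal B=\sum_{k,l}\mathcal B_{k,l}$ and $\mathcal F=\sum_{k,l}\mathcal F_{k,l}$. As in [1], $\hat f$ minimizes the empirical risk over $\mathcal F$. Set $\mathcal E=\min_{\mathcal F}\mathcal R$. This is the Bayes risk when the ground truth lies in $\mathcal F$, as is assumed in [1].

In OMIC the auxiliary matrices have orthonormal columns. We assume this only when using the *rank scaling* $\mathcal M_{k,l}=C_{k,l}\sqrt{r_{k,l}mn}$, with integers $r_{k,l}\ge1$. This radius admits every component of rank $r_{k,l}$ with entries bounded by $C_{k,l}$. The features are *$\mu$-incoherent* if the rows of $X^{(k)}$ and $Y^{(l)}$ have squared norms at most $\mu a_k/m$ and $\mu b_l/n$.

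### B. Example: OMIC+

Here $K=L=2$. The columns of $X^{(1)}$ are the normalized indicators of the user communities, and those of $X^{(2)}$ complete them to an orthonormal basis. The matrices $Y^{(l)}$ are built in the same way from item communities. Communities of equal size give $\mu=1$.

### C. The effective dimension

Fix one component and drop its indices. Let $\mathbf x_i,\mathbf y_j$ be the rows of $X,Y$. Let $S=(S_1,S_2)$ range over pairs of positive semidefinite matrices of sizes $a$ and $b$ with $\operatorname{Tr}S_1+\operatorname{Tr}S_2=1$. Each pair defines a kernel matrix on the entries:

$$Q_S(e,e')=\sqrt{p_ep_{e'}}\,\big[(\mathbf x_i^\top S_1\mathbf x_{i'})(\mathbf y_j^\top\mathbf y_{j'})+(\mathbf x_i^\top\mathbf x_{i'})(\mathbf y_j^\top S_2\mathbf y_{j'})\big].$$

With $\phi(x)=x/(1+x)$, the *effective dimension* at scale $t>0$ is

$$\mathfrak d(t)=\max_S\ \operatorname{Tr}\phi(t^2Q_S).$$

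This is a concave maximization problem. We also set

$$\chi^2=\mathbb E_{\mathcal D}\|\mathbf x_i\|^2\|\mathbf y_j\|^2,\qquad D(t)=\min\{\mathfrak d(t)+d,\ t^2\chi^2\}.$$

**Theorem II.1.** *Let $g_e$ be independent standard Gaussians, and let*

$$w(t)=\mathbb E\sup\Big\{\sum_e\sqrt{p_e}\,g_ef_e:\ f=XMY^\top,\ \|M\|_*\le t,\ \|f\|_{\mathcal D}\le1\Big\}.$$

*For all $X$, $Y$, $\mathcal D$ and $t$,*

$$\sqrt{2\mathfrak d(t)/\pi}\ \le\ w(t)\ \le\ 11\sqrt{D(t)}\ \le\ 11\sqrt{\mathfrak d(t)+d}.$$

**Remark:** Some correction to $\mathfrak d$ is necessary. For $X=Y=I_n$, sampling uniform on the diagonal and $t=\sqrt n$, we have $\mathfrak d(t)\le1$, while $w(t)=\mathbb E\max_{i\le n}|g_i|$.

## III. Generalization bounds

The next two theorems hold for all auxiliary matrices and all distributions. All proofs are in the appendices.

**Theorem III.1.** *Let $\ell$ take values in $[0,B_\ell]$ and be $L_\ell$-Lipschitz in the prediction. With probability at least $1-\delta$,*

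$$\mathcal R(\hat f)\le\mathcal E+80L_\ell\sum_{k,l}C_{k,l}\sqrt{\frac{D_{k,l}(\mathcal M_{k,l}/C_{k,l})}{N}}+2B_\ell\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*The same holds if $\hat f$ and $\mathcal E$ are defined using any nonempty closed subset of $\mathcal F$.*

**Theorem III.2.** *Let $\ell$ be the square loss, with $|z|\le B$ and $\sum_{k,l}C_{k,l}\le B$. Then*

$$\mathbb E\,\mathcal R(\hat f)-\mathcal E\lesssim\sum_{k,l}\ \inf_{\rho>0}\Big\{\rho^2+\frac{B^2D_{k,l}(\mathcal M_{k,l}/\rho)}N\Big\}.$$

### A. Distribution-free bounds

**Corollary III.3.** *Put $\mathcal T_{k,l}=\mathcal M_{k,l}\chi_{k,l}\sqrt{d_{k,l}}$. The sums in Theorems III.1 and III.2 are, respectively,*

$$\lesssim\sum_{k,l}\Big(\frac{C_{k,l}\mathcal T_{k,l}}N\Big)^{1/2}\qquad\text{and}\qquad\lesssim\sum_{k,l}\Big(\frac{B^2\mathcal T_{k,l}}N\Big)^{2/3}.$$

*In the rank scaling with $\mu$-incoherent features, $\mathcal T_{k,l}\le\mu C_{k,l}\sqrt{r_{k,l}a_kb_ld_{k,l}}$ for every $\mathcal D$.*

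In OMIC+ with smallest community size $c$, we have $\chi_{1,1}\le1/c$, $\chi_{1,2},\chi_{2,1}\le1/\sqrt c$ and $\chi_{2,2}\le1$. The first bound therefore contains [1, Theorem E.1], up to a universal constant, for all values of the parameters. The second improves its rate for the loss that the OMIC algorithm minimizes.

A different convex constraint gives linear dependence on the dimension with no incoherence assumption. Let $\|f\|_{\max}$ be the minimum, over factorizations $f=UV^\top$, of the product of the largest row norms of $U$ and $V$. Since $\|f\|_{\max}\le\sqrt{\operatorname{rank}f}\,\|f\|_\infty$ [19], the constraint below admits every bounded component of rank $r_{k,l}$.

**Corollary III.4.** *Replace the nuclear norm constraint in $\mathcal F_{k,l}$ by $\|f\|_{\max}\le C_{k,l}\sqrt{r_{k,l}}$, with $r_{k,l}\ge1$. For all auxiliary matrices and all distributions, Theorem III.1 then holds with $5r_{k,l}d_{k,l}$ in place of $D_{k,l}$.*

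### B. Bounds assuming uniform or power-law marginals

For one component, let $\nu_q$ be the larger of the $q$-th largest eigenvalues of $\mathbb E\|\mathbf y_j\|^2\mathbf x_i\mathbf x_i^\top$ and $\mathbb E\|\mathbf x_i\|^2\mathbf y_j\mathbf y_j^\top$. Missing eigenvalues count as zero. For identity features these eigenvalues are the marginal probabilities.

**Corollary III.5.** *In the rank scaling, suppose that $\nu_q\le\frac{\mu d}{mn}(d/q)^\beta$ for all $q$, where $\mu\ge1$ and $\beta\ge0$. Then*

$$D(\mathcal M/C)\le3d\,(\mu rd^\beta)^{1/(1+\beta)}.$$

*In particular, uniform marginals and $\mu$-incoherent features give $D(\mathcal M/C)\le3\mu rd$.*

For bounded components, this removes the logarithms from [1, Corollary III.2]. For $0<\beta<1$, the exponent of $d$ is $1+\beta/(1+\beta)$. It is smaller than both the worst-case exponent $3/2$ and the exponent $1+\beta$ obtained from $\nu_1$ alone.

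### C. Optimality

In the *Gaussian model*, one observes $o_e=R_e+\tau g_e/\sqrt{Np_e}$ for each $e$ with $p_e>0$. If entry $e$ is seen exactly $Np_e$ times with $N(0,\tau^2)$ noise, then $o$ is a sufficient statistic. Discard components with $\chi_{k,l}=0$, and define $\rho_{k,l}>0$ and $\varepsilon_{k,l}$ by

$$\rho_{k,l}^2=\frac{\tau^2}N\,\mathfrak d_{k,l}(\mathcal M_{k,l}/\rho_{k,l}),\qquad \varepsilon_{k,l}=\rho_{k,l}^2+\frac{\tau^2d_{k,l}}N.$$

The solution exists and is unique because $\mathfrak d_{k,l}$ is positive, continuous and nondecreasing. Write $\operatorname{Ex}_R(f)=\|f-R\|_{\mathcal D}^2-\min_{f'\in\mathcal B}\|f'-R\|_{\mathcal D}^2$.

**Theorem III.6.** *Fix any auxiliary matrices, radii and distribution in the Gaussian model.*

1. *For every matrix $R$, least squares over $\mathcal B$ has $\mathbb E\operatorname{Ex}_R\le38\sum_{k,l}\varepsilon_{k,l}$. So does any minimizer of the OMIC objective $\frac12\|o-f\|_{\mathcal D}^2+\sum_{k,l}\lambda_{k,l}\|M^{(k,l)}\|_*$ with $\lambda_{k,l}=8\varepsilon_{k,l}/\mathcal M_{k,l}$.*
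2. *Every estimator with values in $\mathcal B$ has $\sup_{R\in\mathbb R^{m\times n}}\mathbb E\operatorname{Ex}_R\ge\frac16\max_{k,l}\rho_{k,l}^2$.*
3. *If $\rho_{k,l}^2\ge\tau^2d_{k,l}/N$, then every estimator has $\sup_{R\in\mathcal B}\mathbb E\operatorname{Ex}_R\gtrsim\rho_{k,l}^2/\sqrt{1+\log d_{k,l}}$.*

The three models of [1] have $KL\le9$. For them, parts 1 and 2 determine the minimax excess risk of $\mathcal B$-valued estimators on every instance, up to constants and the terms $\tau^2d_{k,l}/N$.

We now return to i.i.d. sampling and bounded entries. Consider a component of OMIC+ in the rank scaling, where the communities on each side have the same even size. Put $a'=a_1$ if $k=1$ and $a'=m/2$ if $k=2$, so that $a_k/2\le a'\le a_k$. Define $b'$ likewise. By symmetry assume $a'\le b'$, and let $r\le a'$.

**Proposition III.7.** *In each case below, for every estimator there is a law with labels $\pm C$ and a Bayes predictor $R\in\mathcal F_{k,l}$ under which the expected excess risk is as stated.*

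1. *For the absolute loss and $N\ge rb'$, it is $\gtrsim C\sqrt{rb'/N}$. Here $\mathcal D$ is uniform and $\operatorname{rank}R\le r$.*
2. *For the square loss and $b'\sqrt{ra'}\le N\le a'^2b'/r$, it is $\gtrsim C^2(b'\sqrt{ra'}/N)^{2/3}$.*

These match the corresponding terms of Corollary III.4, of Corollary III.5 for uniform marginals, and of the square-loss bound of Corollary III.3 when $B\lesssim C$.

## IV. Conclusion

A single effective dimension controls the generalization of OMIC for all side information and all sampling distributions. Two gaps remain. We do not know whether the factor $\sqrt{1+\log d}$ in Theorem III.6 can be removed. Also, our lower bounds for individual instances do not impose entrywise constraints, which can make particular instances easier.

## Appendix A. Properties of the effective dimension

**Notation:** We work with any finite family $(A_e)$ of $a\times b$ matrices. Put

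$$TM=(\langle A_e,M\rangle)_e,\qquad A(v)=\sum_ev_eA_e,\qquad\Lambda_SM=S_1M+MS_2,\qquad Q_S=T\Lambda_ST^*,$$

and $\chi^2=\sum_e\|A_e\|_{\rm Fr}^2$. Define $\mathfrak d$ and $D$ as before. Section II is the case $A_e=\sqrt{p_e}\,\mathbf x_i\mathbf y_j^\top$, indexed by the entries with $p_e>0$. Note that

$$v^\top Q_Sv=\|S_1^{1/2}A(v)\|_{\rm Fr}^2+\|A(v)S_2^{1/2}\|_{\rm Fr}^2.\tag{1}$$

Let $\delta_e$ be the coordinate vectors. For an orthogonal projection $\Pi$, put

$$\sigma^2(\Pi)=\max_S\operatorname{Tr}(\Pi Q_S)=\max\Big\{\Big\|\sum_eA(\Pi\delta_e)A(\Pi\delta_e)^\top\Big\|,\Big\|\sum_eA(\Pi\delta_e)^\top A(\Pi\delta_e)\Big\|\Big\}.$$

This is monotone in $\Pi$.

**Lemma A.1.** *The matrix $M=\Lambda_SA(v)$ satisfies $TM=Q_Sv$ and $\|M\|_*^2\le v^\top Q_Sv$. Hence $T\{\|M\|_*\le1\}$ contains the ellipsoid $\{Q_S^{1/2}w:\|w\|\le1\}$.*

*Proof.* We have $\|M\|_*\le\sqrt{\operatorname{Tr}S_1}\,\|S_1^{1/2}A(v)\|_{\rm Fr}+\sqrt{\operatorname{Tr}S_2}\,\|A(v)S_2^{1/2}\|_{\rm Fr}$. Apply Cauchy–Schwarz and (1). For the last claim take $v=(Q_S^{1/2})^\dagger w$. ∎

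**Lemma A.2.** $\ \mathfrak d(t)\le\min_\Pi\{\operatorname{corank}\Pi+t^2\sigma^2(\Pi)\}\le4\mathfrak d(t)$.

*Proof.* Completing the square gives

$$\operatorname{Tr}\phi(t^2Q_S)=\min_{0\preceq\Theta\preceq I}\big\{\|I-\Theta\|_{\rm Fr}^2+t^2\operatorname{Tr}(\Theta Q_S\Theta)\big\},$$

with minimizer $(I+t^2Q_S)^{-1}$. Taking $\Theta=\Pi$ proves the first inequality.

The expression in braces is convex in $\Theta$ and affine in $S$, and both range over compact convex sets. By the minimax theorem, one $\Theta$ makes it at most $\mathfrak d(t)$ for all $S$. Let $\Pi$ be the spectral projection of $\Theta$ on $[1/2,1]$. Then $I-\Pi\preceq4(I-\Theta)^2$ and $\Pi\preceq4\Theta^2$, which proves the second inequality. ∎

**Lemma A.3.** *Consider families $A^{k,l}$ with a common index set, and scales $t_{k,l}>0$. For each pair, let $\Delta_{k,l}$ be either $\mathfrak d_{k,l}(t_{k,l})+d_{k,l}$ or $t_{k,l}^2\chi_{k,l}^2$. On an enlarged probability space, a standard Gaussian vector can be written as $g=u+\zeta$ with*

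$$\mathbb E\|\zeta\|^2\le6\sum_{k,l}\Delta_{k,l},\qquad t_{k,l}\,\mathbb E\|A^{k,l}(u)\|\le8\sqrt{\Delta_{k,l}}.$$

*For pairs with the first choice of $\Delta_{k,l}$, the second bound holds almost surely, without the expectation.*

*Proof.* Call the pairs with the first choice *active*. Take a minimizing projection from Lemma A.2 for each of them, and let $\Pi$ project onto the intersection of their ranges. Then $\operatorname{corank}\Pi\le4\sum_{\rm active}\mathfrak d_{k,l}(t_{k,l})$, and $t_{k,l}\sigma_{k,l}(\Pi)\le2\sqrt{\Delta_{k,l}}$ for active pairs. The symmetric matrix

$$W(v)=\bigoplus_{\rm active}\frac{t_{k,l}}{2\sqrt{\Delta_{k,l}}}\begin{pmatrix}0&A^{k,l}(\Pi v)\\A^{k,l}(\Pi v)^\top&0\end{pmatrix}$$

has size $\bar d=\sum_{\rm active}d_{k,l}$, and $\sum_eW(\delta_e)^2\preceq I$. By Theorem D.1, the symmetric convex set $\mathcal C=\{v:\|W(v)\|\le4\}$ has Gaussian measure at least $e^{-3\bar d}$.

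Lemma D.2 gives $g'\in\mathcal C$ with $\mathbb E\|g-g'\|^2\le6\bar d$ and $\mathbb Eg'g'^\top\preceq I$. Put $u=\Pi g'$. Then $\zeta=(I-\Pi)g+\Pi(g-g')$ is an orthogonal sum, so $\mathbb E\|\zeta\|^2\le\operatorname{corank}\Pi+6\bar d$.

The bound for active pairs is the statement $g'\in\mathcal C$. For the other pairs, $\mathbb Euu^\top\preceq I$ gives $\mathbb E\|A^{k,l}(u)\|_{\rm Fr}^2\le\chi_{k,l}^2$. ∎

*Proof of Theorem II.1.* If $\|M\|_*\le t$ and $\|TM\|\le1$, then $\langle g,TM\rangle\le t\|A(u)\|+\|\zeta\|$. Lemma A.3 gives $w(t)\le(8+\sqrt6)\sqrt{D(t)}$.

For the lower bound we may assume $\mathfrak d(t)>0$. Take an optimal $S$, and put $\Phi=\phi(t^2Q_S)$ and $M=t^2\Lambda_SA((I+t^2Q_S)^{-1}g)$. By Lemma A.1, $TM=\Phi g$ and

$$\|TM\|^2+t^{-2}\|M\|_*^2\le g^\top\big[\Phi^2+\Phi(I-\Phi)\big]g=g^\top\Phi g.$$

Thus $M/\sqrt{g^\top\Phi g}$ is feasible, and $w(t)\ge\mathbb E\sqrt{g^\top\Phi g}$. Jensen's inequality, applied to the absolute values of the coordinates of $g$ in an eigenbasis of $\Phi$, bounds this below by $\sqrt{(2/\pi)\operatorname{Tr}\Phi}$. The proof applies to any family $(A_e)$. ∎

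**Lemma A.4.** *We have $D(t)\le\frac32t\chi\sqrt d$, and $D(t)\le qd+t^2\nu_q$ for every integer $q\ge1$.*

*Proof.* Since $\phi(x)\le\sqrt x/2$ and $\operatorname{Tr}\Lambda_S=b\operatorname{Tr}S_1+a\operatorname{Tr}S_2\le d$,

$$\operatorname{Tr}\phi(t^2Q_S)\le\tfrac t2\|T\Lambda_S^{1/2}\|_*\le\tfrac t2\|T\|_{\rm Fr}\|\Lambda_S^{1/2}\|_{\rm Fr}\le\tfrac t2\chi\sqrt d.$$

Also $\min\{d,t^2\chi^2\}\le t\chi\sqrt d$. This proves the first claim.

Let $P_1,P_2$ project onto the top $q-1$ eigenvectors of $\sum A_eA_e^\top$ and $\sum A_e^\top A_e$ (all of them, if there are fewer). Let $\Pi$ project onto $\{v:P_1A(v)=0,\ A(v)P_2=0\}$. Its corank is at most $(q-1)d$.

The matrix $\sum A(\Pi\delta_e)A(\Pi\delta_e)^\top$ is dominated by $\sum A_eA_e^\top$ and vanishes on the range of $P_1$, so its norm is at most $\nu_q$. The same holds on the other side. Apply Lemma A.2. ∎

## Appendix B. Proofs of generalization bounds

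Hats on $Q$, $\mathfrak d$ and $D$ refer to the empirical family $(N^{-1/2}\mathbf x_{i_\alpha}\mathbf y_{j_\alpha}^\top)_{\alpha\le N}$.

**Lemma B.1.** *For every $N$, $\ \mathbb E\hat{\mathfrak d}(t)\le8\mathfrak d(t)+\frac32d$. Consequently $\mathbb E\hat D(t)\le8D(t)$.*

*Proof.* Take a minimizing $\Pi$ from Lemma A.2 for the population family. Put $h=\operatorname{corank}\Pi$ and $\eta=t^2\sigma^2(\Pi)$, so that $h+\eta\le4\mathfrak d(t)$. Let $B_e=p_e^{-1/2}A(\Pi\delta_e)$. If $u_1,\dots,u_h$ is an orthonormal basis of $\ker\Pi$, then

$$\mathbf x_i\mathbf y_j^\top-B_e=\sum_{s\le h}p_e^{-1/2}u_s(e)A(u_s).$$

Let $Q'_S$ be the kernel matrix of the family $(N^{-1/2}B_{e_\alpha})$. By (1), the quadratic forms $\hat Q_S$ and $Q'_S$ agree on a subspace of codimension at most $h$. The Courant–Fischer theorem and the concavity of $\phi$ give

$$\operatorname{Tr}\phi(t^2\hat Q_S)\le h+\operatorname{Tr}\phi(t^2Q'_S)\le h+\sum_\alpha\phi(\operatorname{Tr}SW_\alpha).\tag{2}$$

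Here $S$ stands for $S_1\oplus S_2$, and $W_\alpha=\frac{t^2}N(B_{e_\alpha}B_{e_\alpha}^\top\oplus B_{e_\alpha}^\top B_{e_\alpha})$. The $W_\alpha$ are i.i.d. with $N\|\mathbb EW_\alpha\|=\eta$.

For $\xi\in\mathbb R^d$, let

$$F(\xi)=\sum_\alpha\log\big(1+\tfrac13\xi^\top W_\alpha\xi\big)-\tfrac\eta3\|\xi\|^2.$$

By independence, $\mathbb Ee^{F(\xi)}\le1$. Put $\pi_0=N(0,I/d)$ and $\pi_S=N(0,S+I/d)$. Then $\mathrm{KL}(\pi_S\|\pi_0)\le d/2$, so the Gibbs variational inequality gives $\int F\,d\pi_S\le d/2+\log\int e^F d\pi_0$ for all $S$. By Jensen's inequality,

$$\mathbb E\max_S\int F\,d\pi_S\le d/2.\tag{3}$$

Under $\pi_S$, the variable $U=\frac13\xi^\top W_\alpha\xi$ has mean $\bar U\ge\frac13\operatorname{Tr}SW_\alpha$ and second moment at most $3\bar U^2$. By Cauchy–Schwarz,

$$\int\log(1+U)\,d\pi_S\ge\int\frac U{1+U}\,d\pi_S\ge\frac{\bar U}{1+3\bar U}\ge\tfrac13\phi(\operatorname{Tr}SW_\alpha).$$

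Since $\int\|\xi\|^2d\pi_S=2$, inequalities (2) and (3) give $\mathbb E\hat{\mathfrak d}(t)\le h+2\eta+\frac32d$. The last claim follows because $\mathbb E\hat\chi^2=\chi^2$. ∎

*Proof of Theorem III.1.* Condition on the sample. Every $f\in\mathcal F_{k,l}$ satisfies $\frac1N\sum_\alpha f_{e_\alpha}^2\le C_{k,l}^2$. By Theorem II.1 for the empirical family,

$$\mathbb E_g\sup_{f\in\mathcal F_{k,l}}\frac1N\sum_\alpha g_\alpha f_{e_\alpha}\le11C_{k,l}\sqrt{\hat D_{k,l}(\mathcal M_{k,l}/C_{k,l})/N}.$$

Let $f^*$ attain $\mathcal E$, and put $\ell_f=\ell(f_e,z)-\ell(f^*_e,z)$. Write $P,P_N$ for population and empirical means. The excess risk is at most $\sup_f(P-P_N)\ell_f$.

By symmetrization, Lemma D.3 and Lemma B.1, this supremum has mean at most

$$2\sqrt{\pi/2}\cdot11\sqrt8\;L_\ell\sum_{k,l}C_{k,l}\sqrt{D_{k,l}(\mathcal M_{k,l}/C_{k,l})/N}.$$

The constant is below $80$. Changing one observation changes the supremum by at most $2B_\ell/N$, so McDiarmid's inequality finishes the proof. ∎

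*Proof of Theorem III.2.* Keep the notation above and put $h_f=f-f^*$. Since $\mathcal F$ is convex, the optimality of $f^*$ and $\hat f$ gives $P\ell_{\hat f}\ge Ph_{\hat f}^2$ and $P_N\ell_{\hat f}\le-P_Nh_{\hat f}^2$. Hence

$$P\ell_{\hat f}\le\sup_f\big[2(P-P_N)\ell_f-(P+P_N)h_f^2\big].$$

Symmetrize with a ghost sample, then apply Lemma D.3 with Lipschitz constant $4B$. With $B'=8B\sqrt{\pi/2}$, we obtain

$$\mathbb EP\ell_{\hat f}\le2\,\mathbb E\sup_f\Big[\frac{B'}{\sqrt N}\langle g,\mathbf h_f\rangle-\|\mathbf h_f\|^2\Big],\qquad\mathbf h_f=N^{-1/2}(h_f(e_\alpha))_\alpha.$$

Fix numbers $\rho_{k,l}>0$. Apply Lemma A.3 to the empirical families, with $t_{k,l}=\mathcal M_{k,l}/\rho_{k,l}$ and $\Delta_{k,l}=\hat D_{k,l}(t_{k,l})$. The expression in brackets is at most

$$\frac{2B'}{\sqrt N}\sum_{k,l}\mathcal M_{k,l}\|A^{k,l}(u)\|+\frac{B'^2}{4N}\|\zeta\|^2.$$

Its conditional mean is

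$$\lesssim\sum_{k,l}\Big(B\rho_{k,l}\sqrt{\Delta_{k,l}/N}+B^2\Delta_{k,l}/N\Big)\lesssim\sum_{k,l}\big(\rho_{k,l}^2+B^2\Delta_{k,l}/N\big).$$

Lemma B.1 completes the proof. ∎

*Proof of Corollaries III.3 and III.5.* For Corollary III.3, use the first bound of Lemma A.4, and take $\rho^3=B^2\mathcal T_{k,l}/N$ in Theorem III.2.

For Corollary III.5, use the second bound with $t^2=rmn$ and $q=\lceil(\mu rd^\beta)^{1/(1+\beta)}\rceil$. Uniform marginals give $\mathbb E\mathbf x_i\mathbf x_i^\top=I/m$ and $\mathbb E\mathbf y_j\mathbf y_j^\top=I/n$. Hence $\nu_1\le\mu d/(mn)$, which is the case $\beta=0$. ∎

*Proof of Corollary III.4.* Fix a component. Let $\omega$ be the average of the row marginal of $\mathcal D$ and the probability vector of Lemma D.4. Put $\tilde X=X(X^\top\operatorname{diag}(\omega)X)^{-1/2}$. Its rows satisfy $\|\tilde{\mathbf x}_i\|^2\le2a$ and $\mathbb E\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\preceq2I$. Define $\omega'$ and $\tilde Y$ likewise. The new features have $\nu_1\le4d$.

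The matrices $\operatorname{diag}(\omega)^{1/2}\tilde X$ and $\operatorname{diag}(\omega')^{1/2}\tilde Y$ have orthonormal columns. So any feasible $f=\tilde X\tilde M\tilde Y^\top$ satisfies

$$\|\tilde M\|_*=\|\operatorname{diag}(\omega)^{1/2}f\operatorname{diag}(\omega')^{1/2}\|_*\le\|f\|_{\max}\le C\sqrt r.$$

Theorem III.1 therefore applies with the new features, and Lemma A.4 gives $D(\sqrt r)\le d+4rd$. The estimator itself does not use $\omega$ or $\omega'$. ∎

## Appendix C. Proofs of optimality

Let $\mathfrak n(t)$ be the maximum over $S$ of the number of eigenvalues of $t^2Q_S$ that are at least $1$. By Lemma A.1, $T\{\|M\|_*\le\mathcal M\}$ contains a centred Euclidean ball of radius $\rho$ and dimension $\mathfrak n(\mathcal M/\rho)$. The next lemma shows that many small eigenvalues can be merged into large ones by changing $S$.

**Lemma C.1.** *With $\kappa=1+\log d$, we have $\mathfrak d(t)\le4d+48\kappa\,\mathfrak n(2t)$.*

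*Proof.* Rescale so that $t=1$, and assume $\mathfrak d:=\mathfrak d(1)>4d$. Take an optimal $S$. For positive semidefinite $Q,Q'$ we have $\operatorname{Tr}Q(I+Q+Q')^{-1}\le\operatorname{Tr}\phi(Q)$, so $\operatorname{Tr}\phi$ is subadditive. Transposing the family if necessary, we may assume that $Q=Q_{(S_1,0)}$ satisfies $\operatorname{Tr}\phi(Q)\ge\mathfrak d/2$.

Put $\Theta=(I+Q)^{-1/2}$ and $\Gamma=\sum_eA(\Theta\delta_e)^\top S_1A(\Theta\delta_e)$. Then $\operatorname{Tr}\Gamma=\operatorname{Tr}\phi(Q)$. Let $\gamma_1\ge\dots\ge\gamma_b$ be the eigenvalues of $\Gamma$. Those below $1$ sum to at most $d<\mathfrak d/4$. Since $\sum_{j\le b}1/j\le\kappa$, some $j$ satisfies

$$\gamma_j\ge1,\qquad h:=j\gamma_j\ge\mathfrak d/(4\kappa).$$

Shrinking the top $j$ eigenvectors gives $V\in\mathbb R^{b\times j}$ with $\|V\|\le1$ and $V^\top\Gamma V=\gamma_jI$. Put $B_e=A(\Theta\delta_e)V$. For $Z\succeq0$, define $G_Z(e,e')=\operatorname{Tr}(ZB_eB_{e'}^\top)$. Then

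$$0\preceq G_Z\preceq\Theta Q_{(Z,0)}\Theta,\qquad G_{S_1}\preceq I,\qquad\operatorname{Tr}G_{S_1}=h.$$

Let $q=\lceil\gamma_j\rceil$. Let $\xi_1,\dots,\xi_q$ be independent copies of $S_1^{1/2}\epsilon$, where $\epsilon$ has independent random signs as coordinates in an eigenbasis of $S_1$. Take $Z=\frac1q\sum_s\xi_s\xi_s^\top$. Then $\operatorname{Tr}Z=\operatorname{Tr}S_1\le1$, $\operatorname{rank}G_Z\le qj\le2h$ and $\mathbb EG_Z=G_{S_1}$. Since $\operatorname{Var}(\epsilon^\top W\epsilon)\le2\|W\|_{\rm Fr}^2$ for any matrix $W$,

$$\mathbb E\operatorname{Tr}G_Z^2\le\operatorname{Tr}G_{S_1}^2+\frac2q\sum_{e,e'}\|S_1^{1/2}B_eB_{e'}^\top S_1^{1/2}\|_{\rm Fr}^2\le h+\frac2q\|V^\top\Gamma V\|_{\rm Fr}^2\le3h.$$

Let $n_Z$ count the eigenvalues of $G_Z$ that are at least $1/4$. The others sum to at most $h/2$. Cauchy–Schwarz gives $h\le h/2+\sqrt{3h\,\mathbb En_Z}$, so some $Z$ has $n_Z\ge h/12$.

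As $\|\Theta\|\le1$, the matrix $Q_{(Z,0)}$ has at least $n_Z$ eigenvalues that are at least $1/4$. Normalizing $Z$ to trace one can only increase them. Hence $\mathfrak n(2)\ge\mathfrak d/(48\kappa)$. ∎

*Proof of Theorem III.6.* Identify each matrix $f$ with the vector $(\sqrt{p_e}f_e)_e$. Then $o=R+sg$, where $s=\tau/\sqrt N$. Put $t_{k,l}=\mathcal M_{k,l}/\rho_{k,l}$.

*Part 1.* Apply Lemma A.3 with every pair active. Then $s^2\Delta_{k,l}=\varepsilon_{k,l}$, so

$$s\|A^{k,l}(u)\|\le\lambda_{k,l}\ \text{ a.s.},\qquad s^2\,\mathbb E\|\zeta\|^2\le6\sum_{k,l}\varepsilon_{k,l}.$$

Let $f^*$ be the point of $\mathcal B$ closest to $R$, let $\tilde f$ be the estimator, and put $h=\tilde f-f^*$. Let $\pi^*$ and $\tilde\pi$ be the values of $\sum\lambda_{k,l}\|M^{(k,l)}\|_*$ at their parameters. Then $\pi^*\le8\sum\varepsilon_{k,l}$, and

$$2s\langle g,h\rangle-\|h\|^2\le2(\pi^*+\tilde\pi)+s^2\|\zeta\|^2.\tag{4}$$

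For least squares, the optimality condition bounds $\operatorname{Ex}_R(\tilde f)$ by the left side of (4), and $\tilde\pi\le8\sum\varepsilon_{k,l}$. For the penalized estimator, it bounds $\operatorname{Ex}_R(\tilde f)$ by that left side plus $2(\pi^*-\tilde\pi)$. In both cases the mean is at most $(32+6)\sum\varepsilon_{k,l}$.

*Part 2.* Let $\Psi(v)=\max_{f\in\mathcal B}\{2\langle v,f\rangle-\|f\|^2\}$. This function is convex, $\Psi(0)=0$, and $\operatorname{Ex}_R(f)=\Psi(R)-2\langle R,f\rangle+\|f\|^2$.

Draw $R\sim N(0,s^2I)$. Then $\mathbb E[R\mid o]=o/2\sim N(0,s^2I/2)$. Conditioning on $o$, any $\mathcal B$-valued estimator has average excess risk at least

$$\mathbb E\Psi(sg)-\mathbb E\Psi(sg/\sqrt2)\ge(1-2^{-1/2})\,\mathbb E\Psi(sg).$$

Fix a component and let $f$ maximize $\langle g,f\rangle$ over $\{f\in\mathcal B_{k,l}:\|f\|\le\rho_{k,l}\}$. With $\theta=\sqrt{2/\pi}$, Theorem II.1 gives $s\,\mathbb E\langle g,f\rangle\ge\theta\rho_{k,l}^2$. Testing $\Psi$ with $\theta f$ yields $\mathbb E\Psi(sg)\ge\theta^2\rho_{k,l}^2$. Finally, $(1-2^{-1/2})\theta^2>1/6$.

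*Part 3.* Drop the indices. The hypothesis says that $\mathfrak d(t)\ge d$. Let $\lambda^2=16\sqrt\kappa$. For $x<\lambda^{-2}$ we have $\phi(x)\le2\lambda^{-2}\phi(\lambda^2x)$. Together with Lemma C.1, this gives

$$\mathfrak d(t)\le\mathfrak n(\lambda t)+2\lambda^{-2}\mathfrak d(\lambda t)\le7\sqrt\kappa\,\mathfrak n(2\lambda t)+d/2.$$

So $\mathcal B$ contains a ball of squared radius $\varrho^2=\rho^2/(64\sqrt\kappa)$ and dimension $J\ge\mathfrak d(t)/(14\sqrt\kappa)$.

Apply Lemma D.5 to the inscribed cube with coordinates $\pm\min\{\varrho/\sqrt J,s/2\}$. The minimax risk is at least $\frac18\min\{\varrho^2,s^2J\}\gtrsim\rho^2/\sqrt\kappa$. ∎

*Proof of Proposition III.7.* Define $E\in\{0,\pm1\}^{m\times a'}$ as follows. If $k=1$, its columns are the community indicators. If $k=2$, pair the users within each community, and use one difference of coordinate vectors for each pair. Define $F$ likewise for items.

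For $Z\in\mathbb R^{a'\times b'}$, the matrix $R=EZF^\top$ lies in the span of the component. Its entries are entries of $Z$ up to sign, and $\|R\|_*=\sqrt{mn/(a'b')}\,\|Z\|_*$. Thus $R\in\mathcal F_{k,l}$ whenever $\|Z\|_\infty\le C$ and $\|Z\|_*\le C\sqrt{ra'b'}$.

In both parts, $Z$ depends on $J\le N$ signs, which govern disjoint blocks of entries of probability at most $1/J$ each. Put $\gamma^2=J/(8N)$, and let the label $\pm C$ at $e$ have mean $\gamma C\operatorname{sign}(R_e)$. Changing one sign gives Kullback–Leibler divergence at most

$$\frac NJ\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}J=\frac12.$$

*Part 1.* Let $Z$ consist of $r$ rows with entries $\pm C$, each repeated $\lfloor a'/r\rfloor$ times, followed by zero rows. Its rank is at most $r$, so it is feasible. Here $J=rb'$, each block has uniform probability at least $1/(2J)$, and $R_e$ is a median of the label.

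At any entry of a block, the excess losses under the two signs add up to at least $2\gamma C$. Lemma D.5 gives the lower bound $\gamma C/4$.

*Part 2.* Let $q=\lfloor(ra'N/b')^{1/3}\rfloor$ and $J=qb'$. The assumptions on $N$ give $1\le q\le a'$ and $J\le N$. Let $Z$ have entries $\pm\gamma C$ in its first $q$ rows and zeros elsewhere. Let $\mathcal D$ be uniform on the corresponding entries of $R$. Then $R_e$ is the mean of the label, and

$$\|Z\|_*^2\le\gamma^2C^2q^2b'\le C^2ra'b'.$$

The two excess losses at an entry add up to at least $2\gamma^2C^2$. Lemma D.5 gives the lower bound $\gamma^2C^2/2\gtrsim C^2(b'\sqrt{ra'}/N)^{2/3}$. ∎

## Appendix D. Miscellaneous lemmas

This appendix states the known results used above.

**Theorem D.1** (Akbas and Sra [12, Theorem 1.4]). *If $W_1,\dots,W_h$ are symmetric $d\times d$ matrices with $\sum_iW_i^2\preceq I$, and the $g_i$ are independent standard Gaussians, then $\mathbb P(\|\sum_ig_iW_i\|<4)\ge e^{-3d}$.*

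**Lemma D.2** (Talagrand [20]; Brascamp and Lieb [21]). *Let $\mathcal C$ be a symmetric convex set of standard Gaussian measure $p>0$. Let $g'$ have the law of a standard Gaussian vector $g$ conditioned on $\mathcal C$. Then $g$ and $g'$ can be coupled so that $\mathbb E\|g-g'\|^2\le2\log(1/p)$. Moreover, $\mathbb Eg'g'^\top\preceq I$.*

**Lemma D.3** (Contraction [22]). *Let the $\psi_\alpha$ be $L$-Lipschitz and the $\epsilon_\alpha$ independent random signs. For any bounded set of vectors $h$ and any bounded function $G$ on it,*

$$\mathbb E\sup_h\Big[G(h)+\sum_\alpha\epsilon_\alpha\psi_\alpha(h_\alpha)\Big]\le\mathbb E\sup_h\Big[G(h)+L\sum_\alpha\epsilon_\alpha h_\alpha\Big].$$

*By Jensen's inequality, $\epsilon_\alpha$ on the right may be replaced by $\sqrt{\pi/2}\,g_\alpha$.*

**Lemma D.4** (Kiefer and Wolfowitz [23]). *If $X\in\mathbb R^{m\times a}$ has rank $a$, there is a probability vector $\pi$ such that $X^\top\operatorname{diag}(\pi)X$ is invertible and $\mathbf x_i^\top(X^\top\operatorname{diag}(\pi)X)^{-1}\mathbf x_i\le a$ for all $i$.*

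**Lemma D.5** (Assouad; see [24, Chapter 2]). *Consider laws indexed by $\theta\in\{\pm1\}^J$, with Kullback–Leibler divergence at most $1/2$ between neighbours. Suppose the loss is at least a sum of $J$ nonnegative terms, where the $j$-th depends only on the estimate and on $\theta_j$. Suppose the two values of each term, for $\theta_j=\pm1$, always add up to at least $\eta$. Then every estimator has expected loss at least $J\eta/4$ for some $\theta$.*
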